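# Online Selection of Diverse Results: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A service that summarizes a stream of items must choose a few of them as they arrive, without neglecting any feature of interest. Panigrahi, Das Sarma, Aggarwal and Tomkins showed that, on i.i.d. input, a deterministic algorithm attains a $\frac12-\delta$ fraction of the optimal minimum coverage of $n$ features with probability $1-1/n$, provided the expected optimum is at least $24\ln n/\delta^2$. We derive this theorem from a one-line bound on the offline optimum and one application of Markov's inequality, and lower the constant from 24 to 4. The proof needs no linear program, comparison algorithm, Chernoff bound or regret bound. A short extension replaces knowledge of the expected optimum by knowledge of the stream length, and doubles the ratio.

**Keywords:** Result Diversity, Online Algorithm, Prophet Inequality

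## 1. INTRODUCTION

Consider a news feed with room for $B$ articles, which should represent every topic, region and medium. Articles arrive one at a time, and each must be taken or dropped on the spot. Panigrahi *et al.* [9] modeled this task as the DIVERSIFIER problem, in which a selection is scored by its least covered feature. Their algorithm gives each feature a weight that decays exponentially with its coverage, and takes an item when its features carry enough of the total weight.

The rule is simple, but its analysis has several stages. A linear program defines a hypothetical algorithm that knows the distribution. A convexity argument transfers the progress of that algorithm to the real one. This progress is converted into a lower bound on the probability of selecting an item, and a Chernoff bound then controls the number of selections. We show that these stages can all be dropped.

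**Our Contributions.**

1. We give a short, self-contained proof of the main theorem of [9] (Theorem 6 there). The algorithm has the same information, ratio and success probability, and the hypothesis is weaker (cf. Section 3).

2. The proof in [9] assumes that the expected optimum is known, and uses it as the benchmark. When the stream length is known instead, a moving threshold attains the ratio $1-2\delta$, even against the optimum of the realized stream (cf. Section 4). The first result does not depend on this extension.

## 2. PROBLEM FORMULATION

> There is a set $F$ of $n$ features, a target $T_i>0$ for each $i\in F$, and an integer budget $B\ge1$. Items $j=1,\dots,m$ arrive in order. Their feature sets $F_j\subseteq F$ are i.i.d. from an unknown distribution. Deciding irrevocably on each arrival, the algorithm forms a set $S$ of at most $B$ items. Its score is $\min_i C_i/T_i$, where $C_i$ counts the items of $S$ that have feature $i$.

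We multiply all scores by $T=\min_i T_i$, which does not affect ratios. Let $a_{ij}=T/T_i$ if $i\in F_j$, and $a_{ij}=0$ otherwise. Item $j$ is then a vector $a_j\in[0,1]^n$. Define

$$v(S)=\min_{i\in F}\sum_{j\in S}a_{ij},\qquad \rho_{\rm OPT}=\max_{|S|\le B}v(S),\qquad \rho=\mathbb E[\rho_{\rm OPT}].$$

This $\rho_{\rm OPT}$ is the quantity of the same name in [9]. We write $z^+=\max(z,0)$. We assume $n\ge2$ and $0<\delta<\frac12$, since for $n=1$ or $\delta\ge\frac12$ there is nothing to prove.

**Main Result.** As in [9, Section 4], the algorithm is given the expected optimum and is measured against it. It does not need to know $m$.

**THEOREM 1.** *If $\rho\ge 4\ln n/\delta^2$, then a deterministic online algorithm that is given $\rho$ selects a set $S$ of at most $B$ items with $v(S)\ge(\frac12-\delta)\rho$, with probability at least $1-1/n$.*

The theorem of [9] can also be read as allowing no information about the distribution, or as comparing with the realized optimum. The next theorem meets both demands.

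**THEOREM 2.** *If $\rho\ge 24\ln n/\delta^2$, then a deterministic online algorithm that is given $m$, but not $\rho$, selects a set $S$ of at most $B$ items with $v(S)\ge(1-2\delta)\max(\rho,\rho_{\rm OPT})$, with probability at least $1-1/n$.*

**Our Techniques.** Freeze the weights, and give each item the weighted average of its coordinates as a reward. A minimum never exceeds an average, so the optimal set has expected total reward at least $\rho$, whatever the weights are. Now split each reward at the threshold $\rho/2B$, as in the prophet inequality [10, 7]. The parts below the threshold contribute at most $\rho/2$ to any $B$ items. Hence the parts above it are worth at least $\rho/2m$ per arrival in expectation.

The threshold rule therefore earns $\rho/2B$ per acceptance and, in expectation, $\rho/2m$ per arrival. It reaches $\rho/2$ whether the budget or the stream runs out first. Rewards shrink the total weight multiplicatively, so Markov's inequality applied to that weight already gives the required probability.

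## 3. THE DIVERSIFICATION ALGORITHM

Set $\epsilon=\delta$ and $\tau=\rho/(2B)$. Each feature has a weight $w_i$, initially 1, and the *potential* is $\Phi=\sum_i w_i$. When item $j$ arrives, compute its *reward*

$$r_j=\frac1\Phi\sum_{i\in F}w_i a_{ij}\in[0,1].$$

If $r_j>\tau$, *accept* the item and multiply each $w_i$ by $1-\epsilon a_{ij}$. This multiplies $\Phi$ by exactly $1-\epsilon r_j$.

The output $S$ consists of the first $B$ accepted items, or all of them if there are fewer. For the analysis, we let the rule go on accepting and updating until the stream ends. We write $\Phi_j$ for the potential after item $j$.

**Analysis.** We first note that a small potential certifies a good selection.

**FACT 1.** *If $A$ is the set of items accepted so far, then $v(A)\ge\frac{1-\epsilon}{\epsilon}\ln\frac1\Phi$.*

PROOF. For $a\in[0,1]$ we have $1-\epsilon a\ge(1-\epsilon)^a\ge e^{-\epsilon a/(1-\epsilon)}$. Hence $\Phi\ge w_i\ge\exp\big(-\frac{\epsilon}{1-\epsilon}\sum_{j\in A}a_{ij}\big)$ for every $i$. □

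The following lemma is all we need to know about the optimum.

**LEMMA 1.** *For every fixed probability vector $p$ on $F$ and every $t\ge0$,*

$$\rho_{\rm OPT}\le Bt+\sum_{j=1}^m(p\cdot a_j-t)^+. \tag{1}$$

*Consequently, $\mathbb E[(p\cdot a_j-t)^+]\ge(\rho-Bt)/m$ for every $j$.*

PROOF. If $|A|\le B$, then $v(A)\le\sum_{j\in A}p\cdot a_j\le Bt+\sum_{j=1}^m(p\cdot a_j-t)^+$. For the second claim, take expectations in (1) and use that the items are identically distributed. □

PROOF OF THEOREM 1. Whether or not item $j$ is accepted,

$$\Phi_j\le\big(1-\delta(r_j-\tau)^+\big)\Phi_{j-1}.$$

Condition on the first $j-1$ items. This fixes $p=w/\Phi$ and leaves the distribution of $a_j$ unchanged. By Lemma 1, the conditional mean of $(r_j-\tau)^+$ is at least $(\rho-B\tau)/m=\rho/(2m)$. Therefore

$$\mathbb E[\Phi_m]\le n\Big(1-\frac{\delta\rho}{2m}\Big)^m\le ne^{-\delta\rho/2}.$$

By Markov's inequality, $\Phi_m\le n^2e^{-\delta\rho/2}$ with probability at least $1-1/n$. Suppose this event occurs.

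If fewer than $B$ items are accepted, the potential corresponding to $S$ is $\Phi_m$. Otherwise it is the potential after $B$ acceptances, which is at most $n(1-\delta\tau)^B\le ne^{-\delta\rho/2}$. In both cases it is at most $n^2e^{-\delta\rho/2}$. Fact 1 and the hypothesis $\ln n\le\delta^2\rho/4$ now give

$$v(S)\ge(1-\delta)\Big(\frac\rho2-\frac{2\ln n}{\delta}\Big)\ge(1-\delta)^2\,\frac\rho2\ge\Big(\frac12-\delta\Big)\rho.\qquad\square$$

This completes the proof of the main theorem of [9].

## 4. DIVERSIFICATION WITH AN UNKNOWN OPTIMUM

We now prove Theorem 2. We may assume $B\le m$, since replacing $B$ by $\min(B,m)$ does not change the optimum. Keep the weights and rewards of Section 3, now with $\epsilon=\delta/3$. Accept item $j$ if $r_j>\tau_j$, and let $x_j\in\{0,1\}$ indicate acceptance. The threshold steers the acceptance rate towards $\beta=(1-\epsilon)B/m$:

$$\tau_1=0,\qquad \tau_{j+1}=\Big(\tau_j+\frac{x_j-\beta}{\epsilon B}\Big)^+.$$

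The output $S$ is the set of all accepted items. Fact 1 still holds, as its proof does not involve the threshold.

**Analysis.** The first lemma holds for every input, and shows in particular that $S$ is within budget.

**LEMMA 2.** *We have $\sum_j x_j\le B$ and $\epsilon\sum_j\tau_j(x_j-\beta)\ge-1$.*

PROOF. The threshold rises only on an acceptance, which requires $\tau_j<1$. So it always stays below $1+1/(\epsilon B)$. Hence

$$\sum_j(x_j-\beta)\le\epsilon B\,\tau_{m+1}<\epsilon B+1.$$

This says that the integer $\sum_jx_j$ is less than $B+1$.

Next, square the update rule, use $(z^+)^2\le z^2$, and sum over $j$:

$$0\le\tau_{m+1}^2\le\frac{2}{\epsilon B}\sum_j\tau_j(x_j-\beta)+\frac1{(\epsilon B)^2}\sum_j(x_j-\beta)^2.$$

The last sum is at most $\sum_j(x_j+\beta)\le2B$, which gives the second claim. □

We compare both the algorithm and the realized optimum with the best bound on $\rho$ that Lemma 1 provides:

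$$\lambda=\min_{p,\ t\ge0}\Big\{Bt+m\,\mathbb E[(p\cdot a_1-t)^+]\Big\}\ \ge\ \rho.$$

Here $p$ ranges over probability vectors. The minimum is attained, because the expression is continuous and we may restrict to $t\le1$.

**LEMMA 3.** *We have $\mathbb E[\Phi_m]\le n\,e^{1-\epsilon(1-\epsilon)\lambda}$ and $\mathbb E[(1+\epsilon)^{\rho_{\rm OPT}}]\le e^{\epsilon\lambda}$.*

PROOF. Let $y_j=(r_j-\tau_j)^+$. Since $r_jx_j=y_j+\tau_jx_j$,

$$\Phi_j=(1-\epsilon y_j-\epsilon\tau_jx_j)\,\Phi_{j-1}\le(1-\epsilon y_j)\,e^{-\epsilon\tau_jx_j}\,\Phi_{j-1}.$$

Thus $Z_j=\Phi_j\exp\big(\epsilon\sum_{k\le j}\tau_k(x_k-\beta)\big)$ satisfies

$$Z_j\le(1-\epsilon y_j)\,e^{-\epsilon\beta\tau_j}Z_{j-1}.$$

Condition on the first $j-1$ items, which fixes the weights and $\tau_j$. The conditional mean of $y_j$ is nonnegative, and is at least $(\lambda-B\tau_j)/m$ by the definition of $\lambda$. It is therefore at least

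$$(1-\epsilon)\frac{\lambda-B\tau_j}{m}=\frac{(1-\epsilon)\lambda}{m}-\beta\tau_j.$$

Hence $\mathbb E[Z_j]\le e^{-\epsilon(1-\epsilon)\lambda/m}\,\mathbb E[Z_{j-1}]$. The first claim follows, since $Z_0=n$ and Lemma 2 gives $\Phi_m\le eZ_m$.

For the second claim, let $p$ and $t$ attain $\lambda$, and put $Y_j=(p\cdot a_j-t)^+\in[0,1]$. By (1) and the inequality $(1+\epsilon)^{Y_j}\le1+\epsilon Y_j$,

$$(1+\epsilon)^{\rho_{\rm OPT}}\le e^{\epsilon Bt}\prod_j(1+\epsilon Y_j).$$

The $Y_j$ are i.i.d., so the right side has mean at most $\exp(\epsilon Bt+\epsilon m\,\mathbb E[Y_1])=e^{\epsilon\lambda}$. □

PROOF OF THEOREM 2. Apply Markov's inequality to each bound in Lemma 3, with failure probability $1/(2n)$. Since $2en^2\le n^5$ and $2n\le n^2$, with probability at least $1-1/n$ we have both

$$\Phi_m\le n^5e^{-\epsilon(1-\epsilon)\lambda}\qquad\text{and}\qquad(1+\epsilon)^{\rho_{\rm OPT}}\le n^2e^{\epsilon\lambda}.$$

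The hypothesis gives $\ln n\le\delta^2\rho/24\le\frac38\epsilon^2\lambda$. By Fact 1, the first inequality yields

$$v(S)\ge(1-\epsilon)\big(1-\epsilon-\tfrac{15}{8}\epsilon\big)\lambda\ge(1-4\epsilon)\lambda.$$

Since $\ln(1+\epsilon)\ge\epsilon(1-\epsilon)$, the second yields $(1-\epsilon)\rho_{\rm OPT}\le(1+\frac34\epsilon)\lambda$, and so $\lambda\ge(1-2\epsilon)\rho_{\rm OPT}$. Together with $\lambda\ge\rho$, this gives

$$v(S)\ge(1-6\epsilon)\max(\rho,\rho_{\rm OPT})=(1-2\delta)\max(\rho,\rho_{\rm OPT}).\qquad\square$$

## 5. RELATED WORK

The problem and Theorem 1, with constant 24, are due to Panigrahi *et al.* [9]. The algorithm of Section 3 is their threshold rule, with different parameters and the standard linear form of the multiplicative weights update. Fact 1 is the usual estimate for that update [2]. Splitting a reward into a threshold and an excess comes from Samuel-Cahn's proof of the prophet inequality [10], and a threshold set at half the expected optimum appears in Kleinberg and Weinberg [7]. Our contribution is to apply this split to the current weights at every step, and to observe that the theorem then follows directly.

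The closest other analysis is that of Devanur *et al.* [4]. Its full version covers max-min objectives under capacity constraints when $m$ is known. In our notation, it obtains the ratio $1-O(\epsilon)$ with probability $1-\epsilon$ when the optimum is $\Omega(\log(n/\epsilon)/\epsilon^2)$, so a ratio near 1 is not new. Bounding the expectation of an exponential potential step by step is also their method. Their proof forms a linear program for the expected instance and analyzes a hypothetical algorithm that follows its solution. It then dominates that algorithm using a potential with Chernoff terms for both profits and capacities, and the optimum must be supplied or estimated. Section 3 needs neither the program nor the hypothetical algorithm. It also has no potential term for the budget, and does not use $m$.

Agrawal and Devanur [1] and Gupta and Molinaro [5] treat much more general programs in random order. They use regret bounds from online learning, with concentration inequalities for their high-probability guarantees. Hajiaghayi *et al.* [6] analyze a smoothed greedy rule for the online Santa Claus problem, which has a max-min objective but no shared budget.

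Balseiro, Lu and Mirrokni [3] handle max-min terms by dual descent, without estimating the optimum, and obtain expected additive regret of order $\sqrt m$. Inequality (1) is an elementary instance of the weak duality that they use. The moving threshold of Section 4 is a dual descent step of this kind, and the squaring argument in Lemma 2 is the standard drift calculation for a virtual queue [8].

## 6. DISCUSSIONS

The proofs use only that the vectors $a_j$ are i.i.d. in $[0,1]^n$. They therefore apply unchanged when items cover features to fractional degrees. Both algorithms store $O(n)$ numbers and perform $O(n)$ arithmetic operations per item.

The proof also explains the factor $\frac12$. Up to error terms, a fixed threshold $\tau$ secures $B\tau$ if the budget runs out and $\rho-B\tau$ if the stream does. These guarantees balance at $\rho/2$. A threshold that paces the budget over the stream collects their sum, which is why the ratio doubles in Theorem 2.
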